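# A Short Proof of the Majority-of-Three Theorem from Sauer's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

In realizable binary classification with VC dimension $d\ge1$, the majority vote of three consistent hypotheses from the class, trained on disjoint thirds of $n$ i.i.d. examples, has error $O((d+\log(1/\delta))/n)$ with probability at least $1-\delta$. This was conjectured in [AAHLZ24] and proved in [Raw26, RZ26]. We derive it directly from Sauer's lemma, with no $\varepsilon$-net theorem, dyadic decomposition or moment recursion.

## 1 Preliminaries and the Majority-of-Three Rule

### 1.1 Notation

Let $P$ be a probability measure on a measurable space $\mathcal X$. Classifiers are viewed as measurable subsets of $\mathcal X$, and $\mathcal H$ is a class of them with VC dimension $1\le d<\infty$. For a tuple $a$ and a set $h$, the notation $a\subseteq h$ means that all entries of $a$ lie in $h$, and $h\cap a=\varnothing$ means that none do. We put $a_{<\ell}=(a_1,\dots,a_{\ell-1})$, $[m]=\{1,\dots,m\}$ and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. Logarithms are natural.

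The only fact we need from VC theory is Sauer's lemma [Sau72, She72]: a family of VC dimension at most $q$ has at most $\sum_{j=0}^q\binom rj$ distinct intersections with a given $r$-element set. For every $\theta\in(0,1]$, this number satisfies

$$
\sum_{j=0}^q\binom rj\le\theta^{-q}\sum_{j=0}^r\binom rj\theta^j\le\theta^{-q}e^{\theta r}.\tag{1}
$$

### 1.2 Realizability and Consistent Selectors

Examples are labeled by a target $f^\star\in\mathcal H$. Replace each $h\in\mathcal H$ by its error region $h\,\Delta\,f^\star$. This permutes the labelings of every finite set, so it preserves the VC dimension. It also commutes with majority votes, because negating three bits negates their majority. We may therefore take $f^\star=\varnothing$. The error of $h$ is then $P(h)$, and $h$ is consistent with a sample exactly when it contains no sample point.

A *consistent selector* is a map $A:\mathcal X^m\to\mathcal H$ with $A(S)\cap S=\varnothing$ for all $S$. Throughout, $A$ is an arbitrary consistent selector for which $\{(S,x):x\in A(S)\}$ is measurable.

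### 1.3 The Voting Rule

Given $n\ge3$ i.i.d. examples from $P$, form three disjoint blocks $S^{(1)},S^{(2)},S^{(3)}$ of size $m=\lfloor n/3\rfloor$, and predict by the majority of the hypotheses $h_j=A(S^{(j)})$. A wrong vote requires two wrong voters. As in [Sim15, AAHLZ24], the error region $\mathcal E_{\mathrm{Maj}}$ of the vote thus satisfies

$$
P(\mathcal E_{\mathrm{Maj}})\le P(h_1\cap h_2)+P(h_1\cap h_3)+P(h_2\cap h_3).\tag{2}
$$

### 1.4 Moments of the Overlap

We prove the moment bound of [Raw26, Theorem 1.2] in the following explicit form.

**Theorem 1.1.** *Let $m,q\ge1$ be integers, let $A$ be a measurable consistent selector for a class of VC dimension $d\ge1$, and let $S,T\sim P^m$ be independent. Then*

$$
R_q:=\mathbb E\big[P(A(S)\cap A(T))^q\big]\le\left(\frac{12e^5\max\{d,q\}}{m}\right)^q.
$$

The PAC guarantee follows from it by the argument of [Raw26].

**Proposition 1.2.** *In the setting above, for every $n\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

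$$
P(\mathcal E_{\mathrm{Maj}})\le 180e^6\,\frac{d+\log(1/\delta)}{n}.
$$

(For $n\le 2$ the right side exceeds $1$, so any predictor meets this bound.)

*Proof, assuming Theorem 1.1.* Take $q=\lceil\log(1/\delta)\rceil$. Then $\max\{d,q\}\le d+\log(1/\delta)$, since $d\ge1$. By (2), Minkowski's inequality and $n\le5m$,

$$
\|P(\mathcal E_{\mathrm{Maj}})\|_q\le3R_q^{1/q}\le180e^5\,\frac{d+\log(1/\delta)}{n}.
$$

By Markov's inequality for the $q$-th power, $P(\mathcal E_{\mathrm{Maj}})$ exceeds $e$ times the right side with probability at most $e^{-q}\le\delta$. ∎

## 2 Main Argument

We begin with the same identity as [Raw26, RZ26], whose case $q=1$ is used in [AAHLZ24]. For $x\in\mathcal X^q$, let $p(x)=\Pr_{S\sim P^m}[x\subseteq A(S)]$.

**Lemma 2.1.** *For every integer $q\ge1$, $R_q=\mathbb E_{X\sim P^q}[p(X)^2]$.*

*Proof.* Draw $X\sim P^q$ independently of $S,T$ and consider the event $X\subseteq A(S)\cap A(T)$. Its probability is $P(A(S)\cap A(T))^q$ given $(S,T)$, and $p(X)^2$ given $X$. ∎

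Next we bound a finite version of this second moment. Consistency is replaced by condition (3) below, known in combinatorics as a *spread* condition. Ge, Wang, Xu and Zhao [GWXZ26, Lemma 2.3] combine such a condition with Sauer's lemma to bound sums of one-point inclusion probabilities. Hanneke and Shaeiri [HS26] use a similar count to analyze bagging. Estimate (4) is a form of their observation.

To pass from points to tuples, we factor inclusion probabilities by the chain rule, as in [Raw26]. We then encode each entry of a tuple by its rank in conditional probability given the earlier entries, as in Shannon's guessing game [Sha51]. The key step is (6), which bounds each squared inclusion probability by a summable product of functions of these ranks.

**Lemma 2.2.** *Let $q\ge1$ be an integer. Let $I$ be a random subset of $[m]$ that takes values in a family of VC dimension at most $q$ and satisfies*

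$$
\Pr[J\subseteq I]\le e^{-2|J|}\qquad\text{for every }J\subseteq[m].\tag{3}
$$

*For a tuple $a$ with entries in $[m]$, write $w(a)=\Pr[a\subseteq I]$. Then*

$$
\sum_{a\in[m]^q}w(a)^2\le(12q)^q.
$$

*Proof.* Fix $B\subseteq[m]$. By (3), each possible value of $I\cap B$ contributes at most $1$ to $\mathbb E\,e^{2|I\cap B|}$. Sauer's lemma and (1) therefore give

$$
\mathbb E\,e^{2|I\cap B|}\le\theta^{-q}e^{\theta|B|}\qquad\text{for every }\theta\in(0,1].\tag{4}
$$

For each tuple $b$ of length less than $q$, including the empty one, fix a list of all $i\in[m]$ in nonincreasing order of $w(b,i)$. Given $a\in[m]^q$, let $r_\ell\ge1$ be the position of $a_\ell$ in the list for $a_{<\ell}$. The map $a\mapsto(r_1,\dots,r_q)$ is injective, because $a_{<\ell}$ and $r_\ell$ determine $a_\ell$.

Fix $a\in[m]^q$ with $w(a)>0$. Let $E_\ell$ be the event $a_{<\ell}\subseteq I$, and put $\alpha_\ell=\Pr[a_\ell\in I\mid E_\ell]\in(0,1]$. Then

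$$
\Pr[E_\ell]\ge w(a)\qquad\text{and}\qquad\alpha_1\cdots\alpha_q=w(a).
$$

Let $B_\ell$ consist of the first $r_\ell$ elements of the list for $a_{<\ell}$. Given $E_\ell$, each of them lies in $I$ with probability at least $\alpha_\ell$, so $\mathbb E\big[|I\cap B_\ell|\bigm|E_\ell\big]\ge\alpha_\ell r_\ell$. By Jensen's inequality and (4) with $\theta=\alpha_\ell$,

$$
w(a)\,e^{2\alpha_\ell r_\ell}
\le\Pr[E_\ell]\;\mathbb E\big[e^{2|I\cap B_\ell|}\bigm|E_\ell\big]
\le\mathbb E\,e^{2|I\cap B_\ell|}
\le\alpha_\ell^{-q}e^{\alpha_\ell r_\ell}.
$$

Thus $e^{\alpha_\ell r_\ell}\le w(a)^{-1}\alpha_\ell^{-q}$. Multiplying over $\ell=1,\dots,q$ gives

$$
\exp\Big(\sum_{\ell=1}^q\alpha_\ell r_\ell\Big)\le w(a)^{-2q}.\tag{5}
$$

Since $\alpha_\ell+t\le1+t\le e^t$, it follows that

$$
w(a)\prod_{\ell=1}^q\Big(1+\frac{r_\ell}{4q}\Big)
=\prod_{\ell=1}^q\Big(\alpha_\ell+\frac{\alpha_\ell r_\ell}{4q}\Big)
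\le\exp\Big(\frac1{4q}\sum_{\ell=1}^q\alpha_\ell r_\ell\Big)
\le w(a)^{-1/2}.
$$

Rearranging and raising to the power $4/3$, we obtain

$$
w(a)^2\le\prod_{\ell=1}^q\Big(1+\frac{r_\ell}{4q}\Big)^{-4/3},\tag{6}
$$

which also holds when $w(a)=0$. No rank vector occurs twice, so

$$
\sum_{a\in[m]^q}w(a)^2
\le\bigg(\sum_{r=1}^\infty\Big(1+\frac r{4q}\Big)^{-4/3}\bigg)^q
\le\bigg(\int_0^\infty\Big(1+\frac t{4q}\Big)^{-4/3}dt\bigg)^q
=(12q)^q.\qquad∎
$$

It remains to obtain (3) from consistency. For this we use the ghost sample of Vapnik and Chervonenkis [VC71]: if sample points are swapped out at random, the selector can err at an original point only when that point was swapped out.

*Proof of Theorem 1.1.* The norm $R_q^{1/q}$ is nondecreasing in $q$, so we may assume $q\ge d$. Since $R_q\le1$, we may also assume $q\le m$.

Let $Z=(X_1,\dots,X_m,X_1',\dots,X_m')\sim P^{2m}$. Independently of $Z$, let $W\subseteq[m]$ contain each index independently with probability $e^{-2}$. Let $S_W$ be the sample whose $i$-th point is $X_i'$ if $i\in W$ and $X_i$ otherwise. Define

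$$
I=\{i\in[m]:X_i\in A(S_W)\},\qquad w_Z(a)=\Pr[a\subseteq I\mid Z].
$$

Fix $Z$. Consistency forces $I\subseteq W$, which gives (3). Moreover, $I$ belongs to the family $\{\{i:X_i\in h\}:h\in\mathcal H\}$. This family has VC dimension at most $d\le q$, because a shattered set of indices corresponds to distinct points shattered by $\mathcal H$. By Lemma 2.2, for every $Z$,

$$
\sum_{a\in[m]^q}w_Z(a)^2\le(12q)^q.\tag{7}
$$

Now let $a\in[m]^q$ have distinct entries, so that $X_a=(X_{a_1},\dots,X_{a_q})\sim P^q$. The event $a\subseteq I$ occurs exactly when $a\subseteq W$ and $X_a\subseteq A(S_W)$. The first condition has probability $e^{-2q}$ and is independent of $Z$. For each fixed $W$ containing $a$, the sample $S_W$ has law $P^m$ and is independent of $X_a$. Hence

$$
\mathbb E[w_Z(a)\mid X_a]=\Pr[a\subseteq I\mid X_a]=e^{-2q}p(X_a).
$$

Jensen's inequality and Lemma 2.1 give $\mathbb E[w_Z(a)^2]\ge e^{-4q}R_q$. The number of tuples with distinct entries is $q!\binom mq\ge(q/e)^q(m/q)^q=(m/e)^q$. Taking expectations in (7) and keeping only these tuples,

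$$
(m/e)^q\,e^{-4q}R_q\le(12q)^q.
$$

That is, $R_q\le(12e^5q/m)^q$. ∎

**Comparison with earlier proofs.** The proof in [Raw26] has three stages after Lemma 2.1. It applies the $\varepsilon$-net theorem to a conditional distribution with a binomial sample size, converts this into a bound on level sets of conditional inclusion probabilities, and sums over dyadic profiles. The proof of Rawal and Zhivotovskiy [RZ26], the simplest earlier one we know of, keeps the first two stages. It replaces the third by a recursion for logarithmically weighted moments, established by integrating the level-set bound.

Here, Jensen's inequality applied to (4) does the work of the level-set bound, and the pointwise inequality (6) removes the need for a recursion. The ghost sample takes the place of the $\varepsilon$-net theorem, whose standard proof already uses both a ghost sample and Sauer's lemma. The constant in the moment bound also drops, from $62400$ in [RZ26] to $12e^5<1800$.
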